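# The Query Complexity of Direction-Based Bargaining: The Condition Number Enters the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Direction-based Bargaining Solution (DiBS) of Gupta et al. lets a mediator select a Pareto optimal state using only preferred states and normalized cost gradients. Its authors left non-asymptotic guarantees open. We bound the expected number of queries that the best randomized mediator needs to find a state where the DiBS update has norm at most $\varepsilon$. We consider at most $N\ge3$ agents in $\mathbb R^n$, $n\ge 2(N-1)$, with $C^2$ strongly convex costs of condition number at most $\kappa$. The parameters $N,n,\kappa$ are fixed and $\varepsilon\to0$. Put $s=\frac{\sqrt2-1}{2}(\kappa-1)$. If $s>N-1$, the query complexity is $\Theta(\varepsilon^{-(N-2)})$. If $2<s\le N-1$, it lies between $\Omega(\varepsilon^{-(\lceil s\rceil-2)})$ and $\varepsilon^{-(s-1)-o(1)}$. Thus no algorithm for DiBS has a polynomial convergence rate with a universal exponent. The lower bounds hold even when agents reveal their cost values and gradients. The upper bounds use only directions, and rest on an entropy argument showing that the fixed points form a set of dimension at most $s$.

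## 1 Introduction

We study how much information a mediator needs to compute the Direction-based Bargaining Solution. Gupta, Murthy, Karabag, Topcu and Fridovich-Keil [1] introduced DiBS for agents whose utilities are hidden or cannot be compared. Each agent reports the direction in which it would like the state to move. The mediator weights this direction by the distance to that agent's preferred state, and seeks a state where the weighted directions cancel.

The analysis in [1] treats smooth, strongly convex costs, and lists non-asymptotic results as future work. In convex optimization these assumptions give linear convergence, with the condition number as a multiplicative factor in the iteration count. For DiBS, we find that the condition number behaves like a dimension. The relevant quantity is

$$s=s(\kappa):=\frac{\sqrt2-1}{2}\,(\kappa-1).$$

Fixing $N$, $n$ and $\kappa$, we answer three questions.

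1. *How far can better step sizes, acceleration or richer oracles speed up DiBS?*

   **Contribution 1.** Let $d\ge2$ be an integer with $d<s$, $d\le N-1$ and $2d\le n$. Every mediator needs $\Omega(\varepsilon^{-(d-1)})$ queries to make the update at most $\varepsilon$ in norm, even with access to values and gradients.

2. *How large can the set of solutions be?*

   **Contribution 2.** For $C^2$ costs of condition number at most $\kappa$, its box dimension is at most $\min\{N-1,s\}$. We prove a uniform version for approximate solutions, with no bound on third derivatives.

3. *Can a mediator that sees only directions attain the lower bound?*

   **Contribution 3.** For the same costs and $N\ge3$, a randomized bisection method uses $O(\varepsilon^{-(N-2)})$ queries. If $s>1$, it also uses at most $\varepsilon^{-(s-1)-o(1)}$ queries. When $n\ge2(N-1)$, the method is optimal for $s>N-1$, and its exponent is within one of optimal for $2<s\le N-1$.

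## 2 On the query model and related work

**Notation.** Norms are Euclidean unless indicated, and $[T]=\{1,\dots,T\}$. For random vectors, $\operatorname{Cov}(X,X')=\mathbb E\langle X-\mathbb EX,X'-\mathbb EX'\rangle$ and $\operatorname{Var}X=\operatorname{Cov}(X,X)$.

**Bargaining games.** Fix $N\ge2$, $n\ge1$ and $\kappa>1$. A game has at most $N$ agents and state space $\mathbb R^n$.

**Assumption 1.** Each cost $\ell_i$ is $C^2$ and satisfies $\mu_iI\preceq\nabla^2\ell_i\preceq\kappa\mu_iI$ for some $\mu_i>0$. Its minimizer $a_i$, the agent's preferred state, satisfies $\|a_i\|\le1$.

The last condition only fixes the unit of length. DiBS iterates $x_{k+1}=x_k-\alpha_kh(x_k)$, where

$$h=\sum_i h_i,\qquad h_i(x)=\|x-a_i\|\,\frac{\nabla\ell_i(x)}{\|\nabla\ell_i(x)\|},\qquad h_i(a_i)=0.$$

**Definition 1 (Query complexity).** An *$\varepsilon$-solution* is a state $x$ with $\|h(x)\|\le\varepsilon$. The mediator knows $\kappa$ and the preferred states. A *query* at $x$ returns every agent's normalized gradient at $x$. We write $Q(\varepsilon)$ for the least worst-case expected number of queries of a randomized mediator that outputs an $\varepsilon$-solution for every game satisfying Assumption 1.

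One query checks a candidate, so allowing a constant failure probability does not change the order of $Q$. Constants in asymptotic bounds may depend on $N,n,\kappa$ and on the stated exponent.

**Two basic facts.** Rescaling a cost does not change $h$, so we may take $\mu_i=1$. For $x\ne a_i$, define unit vectors $e_i,\nu_i$ and a number $m_i\in[1,\kappa]$ by

$$r_i=\|x-a_i\|,\qquad x-a_i=r_ie_i,\qquad \nabla\ell_i(x)=r_im_i\nu_i .$$

Differentiating gives

$$\nabla h_i(x)=\nu_ie_i^\top+m_i^{-1}(I-\nu_i\nu_i^\top)\nabla^2\ell_i(x).\tag{1}$$

Hence $h$ is $K$-Lipschitz with $K=N(1+\kappa)$. Also,

$$\langle\nabla\ell_i(x),x\rangle\ge r_i(r_i-\kappa).\tag{2}$$

So $h$ points outward when $\|x\|>\kappa+1$, and $\|h(x)\|\to\infty$ as $\|x\|\to\infty$.

### 2.1 Related work

The convergence statements for DiBS in [1] and in its extension to multi-task learning [2] are asymptotic. We know of no earlier query lower bound for it. Zeros of the unweighted sum of normalized gradients are studied in social choice as directional equilibria [3, 4].

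For general Lipschitz maps in a fixed dimension $n\ge2$, finding an approximate Brouwer fixed point takes $\Theta(\varepsilon^{-(n-1)})$ queries [5, 6, 7]. Our upper exponents do not depend on $n$. Our lower bound reduces from the problem of Chen and Teng [7]. It parametrizes the Pareto set by welfare weights, following Negishi [8], and realizes a prescribed vector field by convex preferences, in the spirit of the Sonnenschein–Mantel–Debreu theorem [9].

Bisection guided by topological degree is classical [10, 11]. So are dimension bounds obtained from Jacobians [12], but the resulting covering numbers depend on a modulus of continuity for the Jacobian, which Assumption 1 does not supply. We instead use the identity of Guo, Shamai and Verdú [13] between information and estimation error. Integrating variance inequalities along a Gaussian channel is a familiar technique in stochastic localization [14]. The new ingredient is the sharp single-agent inequality in Lemma 1.

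## 3 The cost of bargaining with direction oracles

All proofs are in Appendix A.

### 3.1 A lower bound for every mediator

**Theorem 1 (Lower bound).** *Let $d\ge2$ be an integer with $d\le N-1$, $2d\le n$ and $d<s$. The last condition is equivalent to $\kappa>1+2(1+\sqrt2)d$. Then*

$$Q(\varepsilon)=\Omega\big(\varepsilon^{-(d-1)}\big).$$

*The bound holds even if the costs are $C^\infty$ and a query returns their values and all their derivatives.*

Each DiBS iteration is one query. Under the hypotheses of Theorem 1, its worst-case residual after $k$ iterations is therefore $\Omega(k^{-1/(d-1)})$, whatever the step sizes. The theorem also applies to comparison oracles and, since $h$ is Lipschitz, to finding a state within distance $\varepsilon$ of a fixed point.

The hard games share their preferred states, their Pareto set, and their cost values on that set. For fixed disagreement penalties, they thus have the same Nash and Kalai–Smorodinsky solutions. The difficulty lies entirely in determining which Pareto points DiBS selects.

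### 3.2 The size of the solution set

The construction behind Theorem 1 hides a search problem in a $d$-dimensional set of approximate solutions. The next result limits the room available for any such construction.

**Theorem 2 (Covering bound).** *Let $D=N-1$, or let $D$ be any number greater than $s$. There is $C=C(N,n,\kappa,D)$ with the following property. For every game satisfying Assumption 1, every ball $B$ of radius $L$ and every $0<\delta\le L$, the $\delta$-solutions in $B$ can be covered by $C(L/\delta)^D$ balls of radius $\delta$.*

**Remark 1.** For $d$ as in Theorem 1, our construction also gives a game with a $d$-dimensional disc of exact fixed points. So the coefficient $(\sqrt2-1)/2$ in Theorem 2 cannot be lowered. The disc also contradicts a step in the proof of [1, Theorem 1(4)], which asserts that the symmetric part of $\nabla h$ is definite. That step tests vectors parallel and orthogonal to each gradient but omits the cross terms. We do not use that theorem.

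### 3.3 A nearly optimal mediator

To *certify* a face of a box, the mediator starts with the whole face as one cell and processes each cell as follows.

1. Query its center $q$. If $\|h(q)\|\le\varepsilon$, output $q$ and stop.
2. If $\|h(q)\|$ exceeds $K$ times the cell's diameter, declare the cell *settled*.
3. Otherwise split it into $2^{n-1}$ congruent cells and process each.

The mediator first certifies the faces of $[-\kappa-2,\kappa+2]^n$. It then repeatedly cuts a longest side of the current box at a uniformly random point of its middle third. It certifies the new face and keeps a part on which $h$ has nonzero topological degree. Once the box has diameter at most $\varepsilon/K$, it outputs the center.

**Theorem 3 (Upper bound).** *Under Assumption 1, the query answers determine the required degrees, and this mediator outputs an $\varepsilon$-solution. For $D$ as in Theorem 2, its expected number of queries is*

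- *$O(\varepsilon^{-(D-1)})$ if $D>1$;*
- *$O(\log^2(1/\varepsilon))$ if $D=1$;*
- *$O(\log(1/\varepsilon))$ if $D<1$.*

Combining this with Theorem 1 for $d=N-1$ or $d=\lceil s\rceil-1$ gives our main conclusion.

**Corollary 1.** *Let $N\ge3$ and $n\ge2(N-1)$.*

1. *If $s>N-1$, then $Q(\varepsilon)=\Theta(\varepsilon^{-(N-2)})$.*
2. *If $2<s\le N-1$, then $\Omega(\varepsilon^{-(\lceil s\rceil-2)})\le Q(\varepsilon)\le\varepsilon^{-(s-1)-o(1)}$.*

**Example 1.** Two agents need only $O(\log^2(1/\varepsilon))$ queries. Three agents in $\mathbb R^4$ with $\kappa=11$ need $\Theta(1/\varepsilon)$. Ten agents in $\mathbb R^{20}$ with $\kappa=45$ need $\Theta(\varepsilon^{-8})$. At $\kappa=45$, no fixed number of agents or dimensions requires more than $O(\varepsilon^{-8.12})$.

## 4 Conclusion

For $C^2$ strongly convex costs and $n\ge2(N-1)$, the exponent of $1/\varepsilon$ in the query complexity of DiBS is $\min\{N,\frac{\sqrt2-1}{2}\kappa\}$ up to an additive absolute constant. It is exactly $N-2$ when $N\ge3$ and $s>N-1$. In that regime, revealing the utilities saves at most a constant factor.

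Three questions remain: (i) the exact exponent in Corollary 1(2); (ii) the dependence of the constants on $N,n,\kappa$, which we have not optimized; and (iii) the complexity under a uniform bound on third derivatives, which our hard family does not satisfy.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We use the following result.

**Chen–Teng [7, Theorem 2.2].** *Fix $d\ge2$. Let $f$ assign to each $p\in[T]^d$ either zero or a signed coordinate vector. Suppose that $p+f(p)\in[T]^d$, and that $\|f(p)-f(p')\|_\infty\le1$ whenever $\|p-p'\|_\infty\le1$. Then $f$ has a zero. Any randomized algorithm that finds one needs $\Omega(T^{d-1})$ expected queries in the worst case.*

**Proof sketch.** We build a game whose only fixed point is nearly degenerate along the whole tangent space of the Pareto set. We then tilt the gradients transversally to that set, which changes the DiBS weights without moving the set. A coarse tilt creates a disc of fixed points, and a fine tilt writes $f$ onto the disc.

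It suffices to use exactly $N=d+1$ agents and $n=2d$. For larger $n$, add $\frac12\|x'\|^2$ to every cost in the extra coordinates $x'$. The Hessian bounds below are preserved. An $\varepsilon$-solution $(x,x')$ then has $\|x'\|=O(\varepsilon)$, so by Lipschitz continuity $x$ is an $O(\varepsilon)$-solution of the original game.

Put

$$\rho=(1+\sqrt2)d,\qquad c=1+\rho,\qquad \kappa_d=c+\rho<\kappa.$$

Fix $\eta\in(0,\frac14)$ with $(\kappa_d+2\eta)/(1-2\eta)\le\kappa$. All our costs will have Hessians with spectrum in $[1-2\eta,\kappa_d+2\eta]$.

**1. Welfare weights.** Identify $\mathbb Y=\{y\in\mathbb R^N:\sum_i y_i=0\}$ isometrically with $\mathbb R^d$, and set $\lambda_i(y)=1/N+y_i$. When all $\lambda_i(y)\ge0$, let

$$\Pi(y)=\arg\min_x\sum_i\lambda_i(y)\ell_i(x).$$

The range of $\Pi$ is the Pareto set. Away from the preferred states, put $w_i(x)=\|x-a_i\|/\|\nabla\ell_i(x)\|$. Define $\Lambda(x)\in\mathbb Y$ by $\lambda_i(\Lambda(x))=w_i/\sum_jw_j$, and set

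$$\Psi(y)=y-\Lambda(\Pi(y)).$$

Since $h=\sum_iw_i\nabla\ell_i$, every zero $y$ of $\Psi$ gives a zero $\Pi(y)$ of $h$. Strong convexity and $w_i\ge1/\kappa$ give

$$\|x-\Pi(\Lambda(x))\|\le2\kappa\|h(x)\|.\tag{3}$$

**2. A degenerate configuration.** In $\mathbb R^2$, let $\nu=(1,0)$, $\nu'=(0,1)$ and $u=(\nu+\nu')/\sqrt2$. Define $m>0$ and a unit vector $e$ by $me=c\nu-\rho u$. Then $\langle e,\nu\rangle>0$ and $\|m\nu-ce\|=\|me-c\nu\|=\rho$.

Any two unit vectors are exchanged by a symmetric orthogonal matrix $O$. Hence there are matrices $M,H$, each of the form $cI+\rho O$, with

$$Me=m\nu,\qquad Hu=cu-\rho\nu'.$$

Their spectra lie in $[1,\kappa_d]$.

Let $v_1,\dots,v_N\in\mathbb R^d$ be unit vectors with $\langle v_i,v_j\rangle=-1/d$ for $i\ne j$. They satisfy

$$\sum_i v_i=0,\qquad \sum_i v_iv_i^\top=\tfrac NdI,\qquad \Big\langle v_i,\sum_jy_jv_j\Big\rangle=\tfrac Nd\,y_i\quad(y\in\mathbb Y).$$

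In $\mathbb R^{2d}=\mathbb R^d\otimes\mathbb R^2$, define

$$a_i=-v_i\otimes e,\qquad \gamma_i=m\,v_i\otimes\nu,$$

$$H_i^0=I\otimes M,\qquad H_i^1=I+v_iv_i^\top\otimes(H-I),\qquad H_i^t=(1-t)H_i^0+tH_i^1.$$

For $t\in[0,1]$, the spectrum of $H_i^t$ lies in $[1,\kappa_d]$. We have $H_i^t(v_i\otimes\nu)=v_i\otimes F_t\nu$ and $\frac1N\sum_iH_i^t=I\otimes G_t$, where

$$F_t=(1-t)M+tH,\qquad G_t=(1-t)M+t\big(I+(H-I)/d\big).$$

Consider costs with minimizers $a_i$ whose gradients and Hessians at the origin are $\gamma_i$ and $H_i^t$. Then $\Pi(0)=0$ and $\Lambda(0)=0$. The derivatives of $\Pi$ and $\Lambda$ at the origin are, respectively,

$$B_ty=-m\Big(\sum_jy_jv_j\Big)\otimes G_t^{-1}\nu,\qquad (A_tx)_i=\tfrac1N\big\langle v_i\otimes(e-F_t\nu/m),x\big\rangle .$$

For the second formula, note that the vectors $\nabla\log w_i(0)=v_i\otimes(e-F_t\nu/m)$ sum to zero. Therefore

$$A_tB_t=\tau(t)I,\qquad \tau(t)=\tfrac1d\langle F_t\nu-me,G_t^{-1}\nu\rangle .$$

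From $M^{-1}\nu=e/m$ we get $\tau(0)=0$. Since $d-1+c=\sqrt2\rho$, we have $dG_1u=\sqrt2\rho u-\rho\nu'=\rho\nu$. Thus

$$\tau(1)=\frac{\langle\nu,Hu\rangle-\langle me,u\rangle}{\rho}=1.$$

Let $t_*\in(0,1]$ be the least parameter with $\tau(t_*)=1$.

The vector $G_{t_*}^{-1}\nu$ is not parallel to $\nu$. Indeed, if $\nu$ is an eigenvector of $G_t$, then $F_t\preceq dG_t$ gives

$$\tau(t)=\frac{\langle F_t\nu,\nu\rangle-m\langle e,\nu\rangle}{d\langle G_t\nu,\nu\rangle}<1.$$

Fix a unit vector $\omega\perp G_{t_*}^{-1}\nu$. It satisfies $\langle\omega,\nu\rangle\ne0$.

**3. A base game with one fixed point.** Fix $t\in(0,t_*)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $R>0$, put $\theta(x)=t\,\psi(\log\|x\|/\log R)$, with $\theta(0)=t$. Define

$$\ell_i(x)=\tfrac12(x-a_i)^\top H_i^0(x-a_i)+\tfrac12\theta(x)\,x^\top(H_i^1-H_i^0)x.$$

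Both $\|x\|\|\nabla\theta\|$ and $\|x\|^2\|\nabla^2\theta\|$ are $O(1/|\log R|)$. So, uniformly in $x$ as $R\to0$,

$$\nabla\ell_i(x)=\gamma_i+H_i^{\theta(x)}x+o(\|x\|),\qquad \nabla^2\ell_i(x)=H_i^{\theta(x)}+o(1).\tag{4}$$

For small $R$, the Hessians have spectrum in $[1-\eta,\kappa_d+\eta]$ and the minimizers are the $a_i$. We claim that the origin is then the only zero of $h$, after decreasing $R$ if necessary.

Suppose $h(x)=0$ and $\|x\|\ge R$. Here $\nabla\ell_i(x)=(I\otimes M)(x-a_i)$, so $\sum_iw_i(x-a_i)=0$, where we set $w_i=1/m$ if $x=a_i$. Hence $x\in\mathbb R^d\otimes e$. On this subspace $I\otimes M$ multiplies norms by $m$, so every $w_i$ equals $1/m$. This gives $x=\frac1N\sum_i a_i=0$, a contradiction.

Suppose $h(x)=0$ and $0<\|x\|<R$. Write $y=\Lambda(x)$ and $\theta=\theta(x)$. By (4) and $\sum_i\lambda_i(y)\nabla\ell_i(x)=0$,

$$y=A_\theta x+o(\|x\|),\qquad x=B_\theta y+o(\|x\|).$$

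Thus $(1-\tau(\theta))y=o(\|x\|)$. As $1-\tau$ has a positive minimum on $[0,t]$, it follows that $x=o(\|x\|)$. This is impossible for small $R$, proving the claim.

**4. Controlling the weights.** On $\|x\|<R^2$, the gradients of the base game are exactly $\gamma_i+H_i^tx$. Near $y=0$, its Pareto map therefore equals

$$\Pi^t(y)=-\Big(\sum_i\lambda_i(y)H_i^t\Big)^{-1}\sum_iy_i\gamma_i.$$

This step uses only these formulas, which are smooth in $t$ and do not involve $R$.

For $t$ near $t_*$, the map $\Phi(y,z)=\Pi^t(y)+z\otimes\omega$, with $z\in\mathbb R^d$, is a chart near the origin. Write its inverse as $(y(x),z(x))$. At $t=t_*$ and $x=0$, we have $\nabla z^\top b=b\otimes\omega$ for all $b\in\mathbb R^d$.

For $\xi\in\mathbb Y$, put

$$b_i=\xi_iv_i-\sum_j\lambda_j(y)\xi_jv_j,\qquad\text{so that}\qquad\sum_i\lambda_i(y)b_i=0.$$

Let $\Theta(t,y,\xi)$ be the value of $y-\Lambda(x)$ at $x=\Pi^t(y)$, computed with the gradients $\gamma_i+H_i^tx+\nabla z(x)^\top b_i$. At $y=0$ we have $\langle v_i,b_i\rangle=(1-1/d)\xi_i$. Consequently,

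$$\partial_\xi\Theta(t_*,0,0)=\frac{(1-1/d)\langle\nu,\omega\rangle}{Nm}\,I,$$

which is invertible because $d\ge2$.

The implicit function theorem solves $\Theta(t,y,\xi)=\Theta(t,y,0)+p$ for $\xi$, for $(t,y,p)$ near $(t_*,0,0)$. Denote the resulting vectors by $b_i(y,p)$, and note that $b_i(y,0)=0$. For $t$ near $t_*$, the maps $\Phi,\Phi^{-1},b_i$ are defined on fixed neighborhoods of the origin. Their $C^3$ norms there are bounded independently of $t$ and $R$.

**5. Perturbing at two scales.** The Pareto map of the base game is continuous. It vanishes only at $y=0$, because $\sum_iy_i\gamma_i=0$ forces $y=0$. By compactness, there is $r_0\in(0,R^2)$ such that the chart contains the ball of radius $r_0$ and

$$\|\Pi(y)\|\le r_0\ \Longrightarrow\ \Pi(y)=\Phi(y,0).\tag{5}$$

Take $\sigma\in(0,1)$ so small that the maps of Step 4 are defined for $\|y\|,\|z\|,\|p\|\le6\sigma$, with $\|\Phi(y,z)\|\le r_0/2$ there. Let $\mathcal U$ be the image under $\Phi$ of $\{\|y\|,\|z\|<5\sigma\}$.

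Call a smooth map $\phi$ *$(\alpha,\sigma)$-small* if $\|\nabla^k\phi\|\le\alpha\sigma^{1-k}$ for $k=0,1,2$. Let $\alpha\le1$ and $0<\sigma'\le\sigma$. Suppose that $\phi_1,\phi_2:\mathbb Y\to\mathbb Y$ are supported in $\|y\|\le4\sigma$, and are $(\alpha,\sigma)$-small and $(\alpha,\sigma')$-small, respectively.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Add to $\ell_i$ the function

$$\Delta_i=\chi(z/\sigma)\langle b_i(y,\phi_1),z\rangle+\chi(z/\sigma')\langle b_i(y,\phi_1+\phi_2)-b_i(y,\phi_1),z\rangle,$$

where $\phi_1,\phi_2$ are evaluated at $y$. It has compact support in $\mathcal U$, and we extend it by zero.

Write $b_i(y,p+p')-b_i(y,p)=\tilde b_i(y,p,p')p'$, with $\tilde b_i$ bounded in $C^2$. The chain rule shows that the two coefficients of $z$ inside the inner products are $(C\alpha,\sigma)$-small and $(C\alpha,\sigma')$-small. The product rule then gives $\|\nabla^2\Delta_i\|\le C_0\alpha$, with $C_0$ independent of $t,R,\sigma,\sigma'$.

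Fix $\alpha$ with $C_0\alpha\le\eta$. The perturbed game satisfies Assumption 1 and has the same preferred states. Where $z=0$, we have $\Delta_i=0$ and $\sum_i\lambda_i(y)\nabla\Delta_i=0$. By (5), the Pareto map and the costs on its range are unchanged. By Step 4, $\Psi$ becomes

$$\widehat\Psi=\Psi+\phi_1+\phi_2\qquad\text{on }\|y\|\le6\sigma .$$

**6. Creating a disc of fixed points.** Put $\beta=1-\tau(t)>0$, so that $\Psi(y)=\beta y+O(\|y\|^2)$. The map

$$\phi_1(y)=-\chi(y/\sigma)\Psi(y)$$

is $(C_1(\beta+\sigma),\sigma)$-small, with $C_1$ independent of $t$ and $R$.

Choose $t<t_*$ close enough to $t_*$ that Step 4 applies and $C_1\beta\le\alpha/2$. Next choose $R$ as in Step 3. Finally choose $\sigma$ as in Step 5, small enough that $C_1\sigma\le\alpha/2$ and

$$\langle\Psi(y),y\rangle\ge\tfrac\beta2\|y\|^2\qquad(\|y\|\le6\sigma).\tag{6}$$

These choices depend only on $d$ and $\kappa$. With $\phi_2=0$, every $\Pi(y)$ with $\|y\|\le\sigma$ is a fixed point, as claimed in Remark 1.

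**7. Planting a Brouwer instance.** Let $f$ be as in the Chen–Teng theorem. For $p\in\mathbb Z^d$, let $\bar p$ be the nearest point of $[T]^d$, and define

$$\bar f(p)=\operatorname{sign}\big(p-\bar p-f(\bar p)\big)$$

coordinatewise. Thus $\bar f_j(p)=-f_j(\bar p)$ if $p_j\in[T]$, while $\bar f_j(p)=1$ if $p_j>T$ and $\bar f_j(p)=-1$ if $p_j<1$. The zeros of $\bar f$ are those of $f$. The two hypotheses on $f$ give $\bar f_j(p)\bar f_j(p')\ge0$ whenever $\|p-p'\|_\infty\le1$.

Choose a smooth $\varphi\ge0$ that vanishes outside $(-1,1)^d$ and whose integer translates sum to one. Let

$$\Gamma(q)=\sum_{p\in\mathbb Z^d}\varphi(q-p)\bar f(p).$$

Its $C^2$ norm is bounded independently of $f$ and $T$. No coordinate of this sum has terms of opposite signs. Hence $\|\Gamma(q)\|_1\ge1$ unless some zero $p$ of $f$ satisfies $\|q-p\|_\infty<1$.

Also, $|\Gamma_j|\le1$ everywhere, and $\Gamma_j(q)=\operatorname{sign}q_j$ when $|q_j|\ge T+1$. So for $\|q\|\ge4d(T+1)$,

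$$\langle\Gamma(q),q\rangle\ge\|q\|_1-2d(T+1)\ge\|q\|/2.\tag{7}$$

Set

$$\sigma'=\frac{\sigma}{4d(T+1)},\qquad \phi_2(y)=\alpha'\sigma'\,\chi\!\Big(\frac{y}{2\sigma}\Big)\Gamma\!\Big(\frac y{\sigma'}\Big).$$

For a small $\alpha'>0$ independent of $f$ and $T$, this map is $(\alpha,\sigma')$-small. Using (6) and (7), we find:

- on $\|y\|\le\sigma$, $\widehat\Psi(y)=\alpha'\sigma'\Gamma(y/\sigma')$;
- on $\sigma\le\|y\|\le2\sigma$, $\|\widehat\Psi(y)\|\ge\alpha'\sigma'/2$;
- on $2\sigma\le\|y\|\le6\sigma$, $\|\widehat\Psi(y)\|\ge\beta\sigma$.

Thus there is $c_1>0$, independent of $f$ and $T$, such that

$$\|y\|\le6\sigma,\ \ \|\widehat\Psi(y)\|<c_1/T\quad\Longrightarrow\quad\|y/\sigma'-p\|_\infty<1\text{ for some zero }p\text{ of }f.\tag{8}$$

**8. The reduction.** Let $x$ be an $\varepsilon$-solution of the perturbed game. Outside $\mathcal U$, the field $h$ is that of the base game. Its norm there has a positive lower bound, by Step 3 and (2). So $x\in\mathcal U$ for small $\varepsilon$.

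Put $\hat y=\Lambda(x)$, computed in the perturbed game. By (3) and (5), $\Pi(\hat y)=\Phi(\hat y,0)$ and $\|\hat y-y(x)\|=O(\varepsilon)$. In particular, $\|\hat y\|\le6\sigma$ for small $\varepsilon$. The Hessian bounds make $\Lambda$ uniformly Lipschitz on $\|x\|\le\frac12$, so

$$\|\widehat\Psi(\hat y)\|=\|\Lambda(x)-\Lambda(\Pi(\hat y))\|=O(\varepsilon).$$

Take $T=\lfloor c_2/\varepsilon\rfloor$ with $c_2>0$ small. Then (8) leaves at most $2^d$ candidates for a zero of $f$.

Near any given state, the costs depend on at most $3^d$ values of $f$, at known positions. Every mediator query can therefore be simulated with $3^d$ queries to $f$, and so can the computation of $\hat y$. The Chen–Teng theorem gives $Q(\varepsilon)=\Omega(\varepsilon^{-(d-1)})$. ∎

### A.2 Proof of Theorem 2

**Proof sketch.** Away from the preferred states, we freeze each agent's directions but keep its gradient nonlinear. Lemma 1 charges any failure of monotonicity to the variance explained by one scalar coordinate. On the approximate solutions, these coordinates must on average explain nearly a $1/s$ fraction of the variance. Lemma 2 turns this into a counting bound.

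Throughout, $\mu_i=1$.

**Lemma 1 (One agent).** *Fix an agent with cost $\ell$ and a state $x_0$ other than its preferred state. Let $e,\nu,m$ be the quantities of Section 2 at $x_0$. Put $P=I-\nu\nu^\top$ and*

$$\tilde h(x)=m\langle e,x\rangle\nu+P\nabla\ell(x).$$

*For every finitely supported random vector $X$, with $W=\langle\nu,X\rangle$,*

$$\operatorname{Cov}(\tilde h(X),X)\ge\operatorname{Var}X-s\operatorname{Var}\mathbb E[X\mid W].$$

*Proof.* Let $c=(\kappa+1)/2$ and $\rho=(\kappa-1)/2$. Then $\nabla\ell(x)=cx+\rho S(x)$, where $S$ is $1$-Lipschitz. Comparing $x_0$ with the preferred state gives $\|m\nu-ce\|\le\rho$. Since $\|m\nu-ce\|=\|me-c\nu\|$, we may write $me=c\nu+\rho\zeta$ with $\|\zeta\|\le1$. Hence

$$\tilde h(x)=cx+\rho\big(\langle\zeta,x\rangle\nu+PS(x)\big).$$

Decompose

$$X-\mathbb EX=U+V,\qquad S(X)-\mathbb ES(X)=U'+V',$$

where $U,U'$ are functions of $W$ and $V,V'$ have conditional mean zero given $W$. Note that $V\perp\nu$.

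Let $a,b,a',b'$ be the $L^2$ norms of $U,V,U',V'$, respectively. Let $a_\parallel,a_\perp$ be those of $\langle\nu,U\rangle$ and $PU$, so that $a_\parallel^2+a_\perp^2=a^2$. A $1$-Lipschitz map does not increase variance, conditionally or unconditionally. Therefore

$$b'\le b,\qquad a'^2+b'^2\le a^2+b^2.$$

These imply $a'a_\perp+b'b\le aa_\perp+b^2$. This is immediate if $a'\le a$, and otherwise follows from

$$(a'-a)a_\perp\le\frac{a'^2-a^2}2\le\frac{b^2-b'^2}2\le b(b-b').$$

The mixed terms in the covariance vanish on conditioning on $W$. Cauchy–Schwarz now gives

$$
\begin{aligned}
\operatorname{Cov}(\tilde h(X),X)
&=c(a^2+b^2)+\rho\,\mathbb E\big[\langle\zeta,U\rangle\langle\nu,U\rangle+\langle U',PU\rangle+\langle V',V\rangle\big]\\
&\ge c(a^2+b^2)-\rho\,(aa_\parallel+aa_\perp+b^2)\\
&\ge a^2+b^2-(\sqrt2-1)\rho\,a^2 .
\end{aligned}
$$

The last line uses $a_\parallel+a_\perp\le\sqrt2a$ and $c-\rho=1$. Since $s=(\sqrt2-1)\rho$, this is the claim. ∎

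**Lemma 2 (From variance to counting).** *Let $Z\subset\mathbb R^n$ be finite and nonempty. Let $W_1,\dots,W_k$ be functions on $Z$, and let $c_1,\dots,c_k\ge0$. Suppose every random vector $X$ supported in $Z$ satisfies*

$$\operatorname{Var}X\le\sum_ic_i\operatorname{Var}\mathbb E[X\mid W_i(X)].$$

*Then $|Z|\le\prod_i|W_i(Z)|^{c_i}$.*

*Proof.* Let $Y_t=\sqrt t\,X+G$, where $G$ is an independent standard Gaussian vector. For any $X$ with finite second moment, [13, Theorem 2] states that

$$\frac{d}{dt}I(X;Y_t)=\frac12\,\mathbb E\operatorname{Var}(X\mid Y_t).$$

If $X$ has finite support, Fano's inequality shows that $I(X;Y_t)$ tends to the Shannon entropy $\operatorname{Ent}(X)$ as $t\to\infty$. So

$$\operatorname{Ent}(X)=\frac12\int_0^\infty\mathbb E\operatorname{Var}(X\mid Y_t)\,dt.$$

Apply the same identity conditionally on $W_i=W_i(X)$ and subtract. The law of total variance gives

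$$\operatorname{Ent}(W_i)=\frac12\int_0^\infty\mathbb E\operatorname{Var}\big(\mathbb E[X\mid Y_t,W_i]\,\big|\,Y_t\big)\,dt.$$

The hypothesis applies to each conditional law of $X$ given $Y_t$. Integrating yields $\operatorname{Ent}(X)\le\sum_ic_i\operatorname{Ent}(W_i)$. Take $X$ uniform on $Z$. ∎

We now prove the theorem. Let $\eta\in(0,\frac12)$ be a small constant. In Steps 1–3, $C$ depends only on $N$ and $\kappa$.

**1. Freezing the directions.** Call a ball of radius $L$ *remote* if each of its points is at distance at least $L/\eta$ from every preferred state. Let $B$ be remote, and suppose it contains a $\delta$-solution. Let $Z$ be a maximal $(\delta/\eta)$-separated set of $\delta$-solutions in $B$.

Fix $x_0\in Z$, and form $e_i,\nu_i,m_i,\tilde h_i$ at $x_0$. Across $B$, the quantities $e_i,\nu_i,m_i$ vary by at most $C\eta$. By (1), $h_i-\tilde h_i/m_i$ is therefore $C\eta$-Lipschitz on $B$. Both Jacobians contain the same Hessian $\nabla^2\ell_i(x)$, so its variation plays no role.

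For $x,x'\in Z$ we have $\|h(x)-h(x')\|\le2\eta\|x-x'\|$. With $p_i=m_i^{-1}/\sum_jm_j^{-1}$, this gives

$$\Big\|\sum_ip_i\big(\tilde h_i(x)-\tilde h_i(x')\big)\Big\|\le C\eta\|x-x'\|\qquad(x,x'\in Z).\tag{9}$$

Let $W_i(x)=\delta\lfloor\langle\nu_i,x\rangle/\delta\rfloor$. It takes at most $4L/\delta$ values on $B$. We show that $|Z|\le(4L/\delta)^D$ if $\eta$ is small enough.

**2. The case $D>s$.** Let $X$ be supported in $Z$, and put

$$X_i=X+\big(W_i(X)-\langle\nu_i,X\rangle\big)\nu_i.$$

Then $\langle\nu_i,X_i\rangle=W_i(X)$ and $\|X_i-X\|\le\delta$. The map $\tilde h_i$ is $2\kappa$-Lipschitz, and distinct points of $Z$ are at least $\delta/\eta$ apart. So both $X_i-X$ and $\tilde h_i(X_i)-\tilde h_i(X)$ are $C\eta$-Lipschitz functions of $X$ on $Z$. Their variances are at most $C\eta^2\operatorname{Var}X$.

Applying Lemma 1 to $X_i$ and using Cauchy–Schwarz, we obtain

$$\operatorname{Cov}(\tilde h_i(X),X)\ge(1-C\eta)\operatorname{Var}X-s\operatorname{Var}\mathbb E[X\mid W_i(X)].$$

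By (9), the $p$-weighted average of the left side is at most $C\eta\operatorname{Var}X$. For small $\eta$, it follows that

$$\operatorname{Var}X\le D\sum_ip_i\operatorname{Var}\mathbb E[X\mid W_i(X)].$$

Lemma 2 gives $|Z|\le(4L/\delta)^D$.

**3. The case $D=N-1$.** Let $r_i=\|x_0-a_i\|$, and choose $k$ with $r_k$ largest. Then

$$\Big\|\sum_ir_i\nu_i\Big\|=\|h(x_0)\|\le\delta\le\eta r_k.$$

Suppose distinct $x,x'\in Z$ agree in every $W_j$ with $j\ne k$, and put $u=x-x'$. Then $|\langle\nu_j,u\rangle|\le\eta\|u\|$ for $j\ne k$, and hence $|\langle\nu_k,u\rangle|\le N\eta\|u\|$. Strong convexity gives, for every $i$,

$$\langle\tilde h_i(x)-\tilde h_i(x'),u\rangle\ge\|u\|^2-2\kappa\|u\|\,|\langle\nu_i,u\rangle|\ge(1-2\kappa N\eta)\|u\|^2.$$

For small $\eta$, this contradicts (9). Thus $(W_j)_{j\ne k}$ is injective on $Z$, and $|Z|\le(4L/\delta)^{N-1}$.

**4. Arbitrary balls.** Now fix $\eta$, and let $C$ also depend on $n$ and $D$. The balls of radius $\delta/\eta$ centered on $Z$ cover the $\delta$-solutions in $B$. Each is covered by $C$ balls of radius $\delta$. This proves the theorem for remote balls.

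If $B$ is not remote, then $r(x)=\min_i\|x-a_i\|$ is at most $(2+1/\eta)L$ on $B$. The region $r\le2\delta/\eta$ is covered by $C$ balls of radius $\delta$. The rest of $B$ lies in shells $\varrho\le r\le2\varrho$, where $\varrho=2^j\delta/\eta\le(2+1/\eta)L$ and $j\ge1$.

Each shell is covered by $C$ balls of radius $\eta\varrho/2\ge\delta$ centered in the shell, and these balls are remote. So each shell contributes at most $C(\varrho/\delta)^D$ balls of radius $\delta$. Since $D>0$, the sum over shells is at most $C(L/\delta)^D$. ∎

### A.3 Proof of Theorem 3

For $n=1$ the method is ordinary bisection, so assume $n\ge2$.

**1. Correctness.** By (2), $\langle h(x),x\rangle\ge1$ on the boundary of the initial box. Hence $h$ has degree one on this box, and certifying its faces takes $O(1)$ queries.

Let $h'$ be any $K$-Lipschitz map that agrees with the observed values of $h$. On a settled cell with center $q$, both maps take values in a ball around $h(q)$ that excludes zero. So the straight-line homotopy from $h$ to $h'$ has no zero on any certified face. The answers therefore determine the degree on each part of a cut.

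By additivity of degree, one part has nonzero degree. The retained box thus always contains a zero of $h$, and the center of the final box is an $\varepsilon$-solution.

**2. The cost of one cut.** Let $L$ be the longest side of the current box. By induction, every side is at least $L/3$. A cell at depth $j$ has diameter at most $\sqrt nL2^{-j}$ and $(n-1)$-volume at least $(L2^{-j}/3)^{n-1}$.

If this cell is split, its center $q$ satisfies

$$\varepsilon<\|h(q)\|\le K\sqrt nL2^{-j}.\tag{10}$$

The cell then consists of $\delta_j$-solutions, where $\delta_j=2K\sqrt nL2^{-j}$. Apply Theorem 2 to a ball of radius $\delta_0$ containing the box. It shows that the $\delta_j$-solutions in the box have volume at most $C2^{jD}(L2^{-j})^n$.

The position of the cut has density at most $3/L$. By Fubini's theorem, the expected number of split cells at depth $j$, conditional on the past, is at most

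$$\frac3L\cdot\frac{C2^{jD}(L2^{-j})^n}{(L2^{-j}/3)^{n-1}}=O\big(2^{j(D-1)}\big).$$

By (10), splits occur only when $2^j\le K\sqrt nL/\varepsilon$, and each split causes $2^{n-1}$ queries. The expected cost of the cut is therefore $O(1+(L/\varepsilon)^{D-1})$ if $D>1$, $O(\log(1/\varepsilon))$ if $D=1$, and $O(1)$ if $D<1$.

**3. The total cost.** Every $n$ cuts reduce the longest side to at most two thirds of its length. So there are $O(\log(1/\varepsilon))$ cuts, and $L$ decreases geometrically. Summing the bounds of Step 2 proves the theorem. ∎
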